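# A minimax optimal Newton-like method in the supremum norm for large ratios of Lipschitz to center-Lipschitz constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast an equation can be solved when one knows only a bound $\eta$ on the first Newton step, a Lipschitz constant $\ell$ and a center-Lipschitz constant $\ell_0$. In the real spaces $C(K)$ we give a Newton-like method that converges whenever $2\ell_0\eta\le1$, for every $\ell$. Each step uses one evaluation of the operator and its derivative, and solves one box-constrained linear problem. The error is bounded through an explicit majorizing sequence. If $K$ is infinite and $\ell\ge100\ell_0$, this bound is, for every $n$, exactly the least worst-case error that any deterministic or randomized method can achieve with $n$ evaluations. In the critical case $2\ell_0\eta=1$ the optimal convergence factor is then $\sqrt\ell/(\sqrt\ell+\sqrt{\ell_0})$. The same theorem gives the exact minimax error for contractions of $C(K)$ with Lipschitz derivative. In an arbitrary Banach space, a second method attains the critical rate with $O(\log\log(\ell/\ell_0+2))$ times as many evaluations.

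*MSC:* 65J15; 65Y20; 47J25; 49M15

*Keywords:* Newton-like method; Center-Lipschitz condition; Majorizing sequence; Newton–Kantorovich hypothesis; Minimax error; Supremum norm

## 1. Introduction

We consider the computation of a solution $x^*$ of
$$F(x)=0, \tag{1}$$
where $F$ is a Fréchet-differentiable map from a closed ball $\bar U(x_0,R)$ of a real Banach space $X$ into a Banach space $Y$. The standard tools are the Newton-like methods
$$x_{n+1}=x_n-A_n^{-1}F(x_n)\quad(n\ge0), \tag{2}$$
in which $A_n$ approximates $F'(x_n)$.

Let $\eta$ bound the first Newton step. Let $\ell$ be a Lipschitz constant of $F'(x_0)^{-1}F'$, and $\ell_0\le\ell$ a center-Lipschitz constant at $x_0$. Newton's method converges if $2\ell\eta\le1$ [14], and its sharp error bounds in terms of $\ell$ and $\eta$ are known [9].

Argyros [1], building on Chen and Yamamoto [6], observed that $\ell/\ell_0$ can be arbitrarily large. He used both constants to obtain the criterion $(\ell_0+\ell)\eta\le1$ and a finer majorizing sequence. Many refinements followed; see, e.g., [3]. With $\ell_0$ alone, Newton's method converges if $\ell_0\eta\le3-2\sqrt2$ [7]; see also [10]. The modified Newton method needs only $2\ell_0\eta\le1$, but it converges sublinearly when equality holds. One can switch from it to Newton's method [2], or damp Newton's method, at a cost that is linear in $\ell$ [17].

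Behind these improvements lies one question: *what is the best error bound that $\eta,\ell_0,\ell$ permit, if the method may be chosen freely?* We answer it in the supremum norm for $\ell\ge100\ell_0$. The answer is $t^*-t_n$, where $t_0=0$, $t^*=\lim t_n$ and
$$\eta-t_{n+1}+\frac{\ell_0}{2}t_{n+1}^2=\int_{t_n}^{t_{n+1}}\min\{\ell(r-t_n),\,\ell_0r\}\,dr .$$
For $\ell=\ell_0$ this is Kantorovich's sequence. As $\ell\to\infty$ it becomes the sequence of the modified method.

In Section 2 we construct a method on $C(K)$ that is majorized by $\{t_n\}$ for all $\ell\ge\ell_0$, provided $2\ell_0\eta\le1$ and $t^*\le R$. In Section 3 we show that no method has a smaller worst-case error at any step, when $K$ is infinite and $\ell\ge100\ell_0$. Both sections allow a constant term in the center condition, as in [1,6], and so they cover smooth contractions. Section 4 gives a less precise result for arbitrary Banach spaces. Throughout, cost means evaluations of $F$ and $F'$; arithmetic is not counted.

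The closest complexity results known to us concern the Euclidean norm. For monotone equations, second-order methods need on the order of $\varepsilon^{-2/5}$ evaluations, up to logarithmic factors [12,19,20]. Orders of complexity for Gauss–Newton methods are studied in [18]. Jang and Ryu [11] show that derivatives cannot improve Picard's factor for contractions when the initial distance is unrestricted. These works do not determine the exact error for prescribed $\eta,\ell_0,\ell$.

Several of our tools are familiar. Box-constrained linearizations appear in [15], and linearized variational inequalities in [13]. The induction on the residual follows [8]. Chains of hidden random directions are a standard device for lower bounds [4,16].

## 2. Semilocal analysis in the supremum norm

Let $B\in L(X,Y)$ be invertible. We assume that, for all $x,y\in\bar U(x_0,R)$,
$$\|B^{-1}F(x_0)\|\le\eta, \tag{3}$$
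$$\|B^{-1}(F'(x)-B)\|\le w(\|x-x_0\|),\qquad w(r)=b+\ell_0r, \tag{4}$$
$$\|B^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|. \tag{5}$$
Here $\eta,\ell>0$, $0\le b<1$, $0\le\ell_0\le\ell$ and $b+\ell_0>0$. The case $b=0$ forces $B=F'(x_0)$ and is the setting of the introduction. The case $\ell_0=0$, $B=I$ describes contractions $I-F$ with factor $b$.

Put
$$f(t)=\eta-t+\int_0^tw(r)\,dr,\qquad \Delta=\sqrt{(1-b)^2-2\ell_0\eta},\qquad t^*=\frac{2\eta}{1-b+\Delta}.$$
Our convergence hypothesis is
$$2\ell_0\eta\le(1-b)^2,\qquad t^*\le R. \tag{6}$$
Then $t^*$ is the least zero of $f$, we have $w<1$ on $[0,t^*)$, and
$$f(t^*-\rho)=\Delta\rho+\tfrac12\ell_0\rho^2. \tag{7}$$
The first inequality in (6) cannot be weakened. If it fails, the scalar function $-f$ satisfies (3)–(5) and has no zero.

We use the following classical result [14, Chapter XVIII].

**Theorem 1.** *Under* (3), (4) *and* (6), *the operator $F$ has exactly one zero $x^*$ in $\bar U(x_0,t^*)$. It is the limit of the modified Newton iteration, that is, of* (2) *with $A_n=B$.*

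Our majorizing sequence is defined by
$$t_0=0,\qquad f(t_{n+1})=\int_0^{t_{n+1}-t_n}\min\{\ell r,\,w(t_n+r)\}\,dr. \tag{8}$$
We write $d_n=t_{n+1}-t_n$ and $\rho_n=t^*-t_n$.

**Theorem 2.** *Under* (6), *equation* (8) *has a unique solution $t_{n+1}\in(t_n,t^*)$ at every step, and $t_n\to t^*$. Moreover,*
$$\rho_{n+1}\le\frac{\sqrt\ell}{\sqrt\ell+\sqrt{\ell_0}}\,\rho_n. \tag{9}$$
*If $\Delta=0$, equality holds in* (9) *for all large $n$. If $\Delta>0$, then*
$$\rho_{n+1}\le\frac{\ell}{2\Delta}\rho_n^2,\qquad \lim_{n\to\infty}\frac{\rho_{n+1}}{\rho_n^2}=\frac{\ell}{2\Delta}. \tag{10}$$

**Proof.** As $t_{n+1}$ runs through $[t_n,t^*]$, the left side of (8) decreases strictly to zero, and the right side increases strictly from zero. This gives existence and uniqueness. By (7),
$$\Delta\rho_{n+1}+\tfrac12\ell_0\rho_{n+1}^2=f(t_{n+1})\le\tfrac12\ell d_n^2. \tag{11}$$
Since $d_n\to0$, we get $\rho_n\to0$. Equality holds in (11) whenever $\ell d_n\le w(t_{n+1})$, and hence for all large $n$. Substituting $d_n=\rho_n-\rho_{n+1}$ gives the remaining assertions. □

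Now let $X=C(K)$ with the supremum norm, where $K$ is a compact Hausdorff space. Up to isometry this includes $\mathbb R^N$ with a weighted maximum norm, and the spaces $L^\infty$. Let $\Pi_d$ denote pointwise truncation to $[-d,d]$. Define
$$\theta_n=\min\Big\{1,\frac{w(t_n)}{(\ell-\ell_0)d_n}\Big\},\qquad A_n=\theta_nF'(x_n)+(1-\theta_n)B, \tag{12}$$
with $\theta_n=1$ if $\ell=\ell_0$. Thus the minimum in (8) equals its first entry for $0\le r<\theta_nd_n$, and its second entry for $\theta_nd_n<r\le d_n$.

The method is
$$x_{n+1}=x_n+s_n,\qquad s_n=\Pi_{d_n}\big[s_n-B^{-1}(F(x_n)+A_ns_n)\big]. \tag{13}$$
The equation for $s_n$ is a linear variational inequality on a box. It requires no further evaluation of $F$.

**Theorem 3.** *Let $X=C(K)$ and assume* (3)–(6). *Then* (13) *determines a unique sequence in $\bar U(x_0,t^*)$, and for all $n\ge0$,*
$$\|x_{n+1}-x_n\|\le d_n,\qquad\|B^{-1}F(x_n)\|\le f(t_n),\qquad\|x_n-x^*\|\le t^*-t_n. \tag{14}$$

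**Proof.** We may take $x_0=0$ and $B=I$. Write $F=I-T$, so that $\|T'(x)\|\le w(\|x\|)$.

Suppose that $\|x\|\le t$, $\|F(x)\|\le f(t)$, $\|s\|\le d$ and $t+d\le t^*$. Then, in any Banach space,
$$\|F(x+s)-s\|=\|F(x)-T(x+s)+T(x)\|\le f(t)+\int_t^{t+d}w(r)\,dr=f(t+d)+d. \tag{15}$$

We prove by induction that $\|x_n\|\le t_n$ and $\|F(x_n)\|\le f(t_n)$. This holds for $n=0$. Assume it for $n$. The equation for $s_n$ reads
$$s_n=\Pi_{d_n}[-F(x_n)+\theta_nT'(x_n)s_n].$$
Its right side is a contraction in $s_n$, because $w(t_n)<1$. Hence $s_n$ exists and is unique. Also $\|s_n\|\le d_n$, so $\|x_{n+1}\|\le t_{n+1}$.

Put $g=F(x_n)+A_ns_n$. Then
$$F(x_{n+1})-g=\int_0^{\theta_n}[F'(x_n+\tau s_n)-F'(x_n)]s_n\,d\tau+\int_{\theta_n}^1[F'(x_n+\tau s_n)-I]s_n\,d\tau .$$
Estimate the first integral by (5) and the second by (4). By (8) and (12),
$$\|F(x_{n+1})-g\|\le f(t_{n+1}). \tag{16}$$

Fix $a\in K$. If $g(a)\le0$, then (16) gives $F(x_{n+1})(a)\le f(t_{n+1})$. If $g(a)>0$, the identity $s_n=\Pi_{d_n}[s_n-g]$ forces $s_n(a)=-d_n$. In that case (15) gives
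$$F(x_{n+1})(a)\le s_n(a)+f(t_{n+1})+d_n=f(t_{n+1}).$$
The bound $F(x_{n+1})(a)\ge-f(t_{n+1})$ follows symmetrically. This closes the induction.

By Theorem 2, $\{x_n\}$ converges to a zero of $F$ in $\bar U(0,t^*)$, which is $x^*$. Summing the step bounds gives the last inequality in (14). □

**Remark 1.** If $\|A_n^{-1}F(x_n)\|\le d_n$, then (13) is the Newton-like step (2). For $\ell=\ell_0$ this always happens, since $d_n=f(t_n)/(1-w(t_n))$, and we recover Newton's method. As $\ell\to\infty$ we recover the modified method. In every case $\theta_n=1$ for large $n$.

**Remark 2.** The proof of Theorem 3 also works under generalized conditions, for $F$ of class $C^1$. Let $w$ and $\omega$ be continuous, nondecreasing and positive on $(0,\infty)$, and let $f$ have a least zero $t^*\le R$. Suppose that $F'$ and an approximation $A$ both satisfy (4), and that
$$\|B^{-1}(F'(y)-A(x))\|\le\omega(\|y-x\|).$$
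Replace $\ell r$ by $\omega(r)$ in (8), and $F'(x_n)$ by $A(x_n)$ in (12). Let $\theta_n$ be the measure of the set of $\tau\in[0,1]$ with $\omega(\tau d_n)\le w(t_n+\tau d_n)$. Splitting the integral along this set gives (16), and hence (14). We do not claim optimality in this generality.

**Example 1.** On $C[0,1]$ let
$$F(x)(s)=x(s)-h(s)-\int_0^1Q(s,t)\varphi(x(t))\,dt,\qquad\varphi(z)=\int_0^zr\sin(9999r)\,dr,$$
where $Q$ is continuous and $\int_0^1|Q(s,t)|\,dt\le1$. With $x_0=0$ and $R=1$ we may take $b=0$, $\eta=\|h\|$, $\ell_0=1$ and $\ell=10^4$.

The criterion of [1] requires $\|h\|\le1/10001$, and that of [7] requires $\|h\|\le3-2\sqrt2$. Theorem 3 applies for $\|h\|\le1/2$. At $\|h\|=1/2$, (9) guarantees an error of at most $10^{-6}$ after $1389$ evaluations. The majorizing sequence of the modified method needs about $2\cdot10^6$ steps for the same guarantee.

## 3. Optimality of the majorizing sequence

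Fix constants satisfying (6), with $R<\infty$, and an integer $W\ge1$. Let $\mathcal F$ be the class of operators satisfying (3)–(5) with $X=Y=C(K)$, $x_0=0$ and $B=I$.

An *$n$-step method* proceeds as follows. In each step it chooses up to $W$ points of $\bar U(0,R)$ and receives $F$ and $F'$ there. Its choices may depend in any way on earlier answers and on a random seed. After $n$ steps it returns a point $\hat x$. The minimax error is
$$E_n=\inf_{\text{methods}}\ \sup_{F\in\mathcal F}\ \mathbb E\,\|\hat x-x^*\|.$$

**Theorem 4.** *Let $K$ be infinite.*

(a) *If $\ell\ge100\ell_0$, in particular if $\ell_0=0$, then for all $n,W\ge1$,*
$$E_n=t^*-t_n. \tag{17}$$
*The deterministic method* (13) *attains this value with one evaluation per step.*

(b) *If $\ell\ge9\ell_0$, then $t^*-t_n'\le E_n\le t^*-t_n$, where $\{t_n'\}$ is given by* (8) *with $\ell-4\ell_0$ in place of $\ell$.*

The extremal operators are assembled from functions of three real variables. We give $\mathbb R^3$ the maximum norm. Gradients are therefore measured in $\|\cdot\|_1$, and the norm of a Hessian $H$ is the maximum of $|H[h,h']|$ over sign vectors $h,h'$.

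**Lemma 1.** *Let $\ell\ge100\ell_0$. For each $k\ge0$ there is $\psi_k\in C^1(\mathbb R^3)$ such that:*

(i) $\|\nabla\psi_k(p,u,v)\|_1\le w(|p|)$;

(ii) *$\nabla\psi_k$ has Lipschitz constant $\ell$;*

(iii) *for $u\le0$, $\psi_k(p,u,v)$ equals a function $\phi_k(p,v)$ that is odd in $v$;*

(iv) $\psi_k(t^*,\rho_k,\rho_{k+1})=\rho_{k+1}$.

*If only $\ell\ge5\ell_0$, the same holds with the constant $\ell+4\ell_0$ in* (ii).

**Proof.** Put $d=d_k$ and $c=(w(t_{k+1})-\ell d)_+$, so that $0\le c\le w(t_k)$. We first claim that
$$c\rho_{k+1}+\int_0^{\rho_k}\min\{\ell r,\,w(t_k+r)-c\}\,dr=\rho_{k+1}. \tag{18}$$
On $[0,d]$ the integrand is that of (8). This is clear if $c=0$, and both integrands equal $\ell r$ if $c>0$. For $r\ge d$ the integrand is $w(t_k+r)-c$. The left side of (18) is therefore $f(t_{k+1})+\int_{t_{k+1}}^{t^*}w=\rho_{k+1}$.

If $\ell_0=0$, the function
$$\psi_k=cv+\int_0^{u_+}\min\{\ell r,b-c\}\,dr$$
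has all four properties. Otherwise we rescale the variables so that $\ell_0=1$, and put $y=b+p-c$. The functions below have continuous, piecewise smooth gradients, so it suffices to bound their Hessians on the smooth pieces.

*Step 1: the part odd in $v$.* Let $\mu(s)=\min\{c,b+s_+\}$ and
$$\phi_k(p,v)=\operatorname{sgn}(v)\int_0^{|v|}\mu(p-r)\,dr.$$
Its partial derivatives are $\operatorname{sgn}(v)[\mu(p)-\mu(p-|v|)]$ and $\mu(p-|v|)$. Hence $\|\nabla\phi_k\|_1=\mu(p)$. Each entry of its Hessian has modulus at most $1$, so $\|D^2\phi_k\|\le4$. Moreover,
$$\phi_k(p,v)=cv\quad\text{if }c\le b\text{ or }|v|\le y. \tag{19}$$

*Step 2: the part depending on $u$.* Let $P(y,u)=0$ if $y\le0$ or $u\le0$. For $y,u>0$ put
$$P(y,u)=\begin{cases}\ell u^2/2,& \ell u\le y,\\[2pt] \dfrac{y^2}{2}-\dfrac{\ell(y-u)^2}{2(\ell-1)},& u\le y\le\ell u,\\[6pt] y^2/2,& y\le u.\end{cases}$$
The gradients $(P_y,P_u)$ on the three pieces are
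$$(0,\ell u),\qquad\Big(\frac{\ell u-y}{\ell-1},\frac{\ell(y-u)}{\ell-1}\Big),\qquad(y,0).$$
Thus $P\in C^1$, $P_y,P_u\ge0$ and $P_y+P_u\le y_+$. For $\ell\ge5$, the Hessian norms on these pieces are at most $\ell$, $(3\ell+1)/(\ell-1)\le4$ and $1$. For $0\le u\le y$ we also have
$$P(y,u)=\int_0^u\min\{\ell r,\,y-u+r\}\,dr.$$

Consider $\phi_k(p,v)+P(y,u)$. It satisfies (i), because $\mu(p)+y_+\le b+|p|$, and it satisfies (iii). At $(t^*,\rho_k,\rho_{k+1})$ we have $y-u=w(t_k)-c\ge0$ and $0\le v\le u$. Hence (18) and (19) give (iv).

The Hessian of this function has norm at most $\ell+4$, which proves the last assertion of the lemma. If $c\le b$, the norm is at most $\ell$ by (19), and we are done.

*Step 3: removing the excess when $c>b$ and $\ell\ge100$.* We switch $P$ off wherever $\phi_k$ may be nonlinear. Let
$$\tau(\zeta)=\min\{1,8\zeta_+\},\qquad H(\zeta)=\int_0^\zeta\tau(r)\,dr.$$
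For $y>0$ define
$$\xi=\frac y8-\frac{3v^2}{16y},\qquad\zeta=\frac{u-\xi}{y},\qquad U=u-yH(\zeta).$$
Set $\psi_k=\phi_k+P(y,U)$ for $y>0$, and $\psi_k=\phi_k$ for $y\le0$.

Since $H(\zeta)\ge\max\{0,\zeta-1/16\}$,
$$U\le u,\qquad U\le\frac{3(y^2-v^2)}{16y}. \tag{20}$$
The first inequality gives (iii). By the second, $U>0$ implies $|v|<y$ and $U<y$. In particular, $\phi_k$ is linear wherever $U>0$.

We estimate the derivatives of $U$ on $\{|v|<y\}$. Write $e_y,e_u,e_v$ for the coordinate functionals. On this set $\|\nabla\xi\|_1\le11/16$ and $y\|D^2\xi\|\le3/2$. Differentiation gives
$$\nabla U=(1-\tau)e_u+\tau\nabla\xi+(\zeta\tau-H)e_y,$$
$$yD^2U=-\tau'\,e\otimes e+\tau\,yD^2\xi,\qquad e=e_u-\nabla\xi-\zeta e_y.$$
Because $0\le\zeta\tau-H\le\tau/16$, we obtain
$$\|\nabla U-(1-\tau)e_u\|_1\le\tfrac34\tau,\qquad\|\nabla U\|_1\le1-\tfrac14\tau. \tag{21}$$
It follows that $\|\nabla[P(y,U)]\|_1\le P_y+P_u\le y$. This proves (i), and also that $\psi_k$ is $C^1$ across $y=0$.

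For (ii), take sign vectors $h,h'$. After changing their overall signs, we may assume $h_u=h'_u=1$. Where $\tau'\ne0$ we have $\tau'=8$ and $0<\zeta<1/8$. There $\|e-e_u\|_1\le13/16$, so $e(h)$ and $e(h')$ lie in $[3/16,29/16]$. Consequently, wherever it is defined on $\{|v|<y\}$,
$$-28\le yD^2U[h,h']\le\tfrac32\tau. \tag{22}$$
There are three regions to check.

- If $y<0$ or $U<0$, then $\|D^2\psi_k\|\le4$.
- If $\ell U>y>0$, then $P$ is on its middle piece and $P_u\le y$. By (21) and (22), $\|D^2\psi_k\|\le4+28\le\ell$.
- If $0<\ell U<y$, then
$$D^2\psi_k[h,h']=\ell\,\nabla U(h)\,\nabla U(h')+\frac{\ell U}{y}\,yD^2U[h,h'].$$
By (21), $\nabla U(h)$ and $\nabla U(h')$ lie in $[1-\frac74\tau,\,1-\frac14\tau]$, and their product is at most $1-\frac14\tau$. The product can be negative only if $\tau>4/7$, and then it is at least $-\frac34\cdot\frac67>-\frac23$. Hence
$$-\ell\le-\tfrac23\ell-28\le D^2\psi_k[h,h']\le\ell(1-\tfrac14\tau)+\tfrac32\tau\le\ell.$$

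This proves (ii).

Finally, consider the point $(t^*,\rho_k,\rho_{k+1})$. As $c>0$, we have $y=\ell d+\rho_{k+1}$. By (11), $\rho_{k+1}\le\sqrt\ell\,d$. Thus
$$0\le v\le u=\rho_k\le(\sqrt\ell+1)d\le0.11\,y,$$
and so $\xi>0.12\,y>u$. Therefore $U=u$ at this point, and (iv) follows from Step 2. □

**Proof of Theorem 4.** The upper bounds follow from Theorem 3. We prove the lower bound in (a).

*The operators.* Fix $\delta>0$ and $m\ge1$, and let $N=1+(n+1)m$. Write a vector $z\in\mathbb R^N$ as one coordinate $p$ followed by blocks $I_0,\dots,I_n$ of $m$ coordinates each. Give every block coordinate a sign $\sigma_i$, and put
$$M_k(z)=\frac1m\sum_{i\in I_k}\sigma_iz_i,\qquad \gamma(p)=\eta+bp+\tfrac12\ell_0p^2.$$
Define $T:\mathbb R^N\to\mathbb R^N$ by letting its first component be $\gamma(p)$, and
$$T_i(z)=\begin{cases}\sigma_i\gamma(p),&i\in I_0,\\ \sigma_i\,\psi_k\big(p,\,M_k(z)-\delta,\,\sigma_iz_i\big),&i\in I_{k+1},\ 0\le k<n.\end{cases} \tag{23}$$
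The map $z\mapsto(p,M_k(z),\sigma_iz_i)$ has norm one for the maximum norms. By Lemma 1, $\|T'(z)\|\le w(\|z\|)$, the derivative $T'$ is $\ell$-Lipschitz, and $\|T(0)\|=\eta$.

Choose $N$ points of $K$ and disjointly supported continuous functions $0\le\chi_i\le1$, each equal to $1$ at its own point. Let $S$ be evaluation at these points, and let $Jz=\sum z_i\chi_i$. Then $\|S\|=\|J\|=1$ and $SJ=I$. Hence $F(x)=x-JT(Sx)$ belongs to $\mathcal F$.

*Their zeros.* Take first $m=1$ and all signs positive. For each $\delta\ge0$, Theorem 1 gives a unique fixed point $(p^\delta,v_0^\delta,\dots,v_n^\delta)$ of (23) with norm at most $t^*$. For $\delta=0$ it is $(t^*,\rho_0,\dots,\rho_n)$, by (iv). Compactness and uniqueness then imply
$$v_n^\delta\to\rho_n\quad\text{as }\delta\to0. \tag{24}$$
We take $\delta$ so small that $v_n^\delta>0$. For general $m$ and general signs, the zero of $F$ in $\bar U(0,t^*)$ is $x^*=Jz^*$, where $z^*$ has first coordinate $p^\delta$ and $z_i^*=\sigma_iv_k^\delta$ on $I_k$.

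*What a method can learn.* Choose the signs independently and uniformly at random. For $0\le j<n$, form $T^{(j)}$ from $T$ by replacing $T_i$ with $\phi_k(p,z_i)$ for all $i\in I_{k+1}$, $j\le k<n$. The map $T^{(j)}$ depends only on the signs in $I_0,\dots,I_j$. By (iii), it agrees with $T$ near every $z$ such that
$$M_k(z)<\delta\quad\text{for }j\le k<n. \tag{25}$$

Fix a method and its seed. Run it in a simulation in which step $j+1$ is answered using $T^{(j)}$ instead of $T$. The points chosen in step $j+1$ are then independent of the signs in $I_j,\dots,I_n$. For each such point $x$ and each $k\ge j$, Hoeffding's inequality gives
$$\mathbb P\{M_k(Sx)\ge\delta\}\le e^{-m\delta^2/(2R^2)}.$$
Outside an event of probability at most $n^2We^{-m\delta^2/(2R^2)}$, condition (25) holds at every query. The simulation then coincides with the actual run on $F$.

The simulated output $\hat x$ is independent of the signs in $I_n$. With probability at least $1-2^{-m}$, some $i\in I_n$ therefore satisfies $\sigma_i(S\hat x)_i\le0$. In that event $\|\hat x-x^*\|\ge v_n^\delta$. Averaging over the seed and the signs gives
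$$E_n\ge v_n^\delta\big(1-2^{-m}-n^2We^{-m\delta^2/(2R^2)}\big).$$
Let $m\to\infty$ and then $\delta\to0$. By (24), $E_n\ge\rho_n$, which proves (a).

For (b), repeat the argument using the last assertion of Lemma 1, with $\ell-4\ell_0\ge5\ell_0$ in place of $\ell$. □

**Remark 3.** The lower bound remains valid if each query reveals $F$ on a sufficiently small neighborhood of the point. Higher derivatives, where they exist, thus give no advantage. The same proof gives (17) for the worst case over all spaces $\mathbb R^N$ with the maximum norm. It makes no assertion about a fixed dimension $N$.

**Remark 4.** Let $\ell\ge100\ell_0$. Any error bound that depends only on the constants in (3)–(5) and holds in all Banach spaces must hold in $C[0,1]$. It therefore cannot be smaller than $t^*-t_n$ after $n$ evaluations, whatever the method. By Theorem 2, the minimax errors in $C[0,1]$ satisfy
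$$\frac{E_{n+1}}{E_n}=\frac{\sqrt\ell}{\sqrt\ell+\sqrt{\ell_0}}\ \text{ for large }n\quad(\Delta=0),\qquad\frac{E_{n+1}}{E_n^2}\to\frac\ell{2\Delta}\quad(\Delta>0).$$

## 4. Arbitrary Banach spaces

The pointwise argument of Theorem 3 is not available in a general norm. We replace it by implicit Euler steps, each computed by a few Newton iterations. Resolvent steps with inner second-order iterations are used for monotone equations in Euclidean space in [5].

Let $b=0$ and $\kappa=\ell/\ell_0$. Put
$$\epsilon=\frac1{20\sqrt\kappa},\qquad\lambda_k=\frac{(1+\epsilon)^{-k-1}}{2\epsilon},\qquad m=\big\lceil\log_2\log_{80}(24000\sqrt\kappa)\big\rceil.$$
Given $x_k$, obtain $x_{k+1}$ by applying $m$ Newton steps, starting at $x_k$, to
$$G_k(z)=\lambda_kB(z-x_k)+F(z). \tag{26}$$

**Theorem 5.** *Let $X$ be any real Banach space. Assume* (3)–(5) *with $b=0$, $2\ell_0\eta\le1$ and $R\ge1/\ell_0$. Then the method* (26) *is well defined, and*
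$$\|x_k-x^*\|\le\frac2{\ell_0}(1+\epsilon)^{-k}\quad(k\ge0). \tag{27}$$

**Proof.** Normalize $x_0=0$, $B=I$ and $\ell_0=1$, and increase $\eta$ to $1/2$. By Theorem 1 this does not change $x^*$. Now $f(t)=(1-t)^2/2$. Put
$$v_k=(1+\epsilon)^{-k},\qquad r_k=1-v_k,\qquad D_k=r_{k+1}-r_k=\epsilon v_{k+1}.$$
Then $\lambda_kD_k=f(r_{k+1})$.

We first construct exact steps, starting from $y_0=0$. Suppose that $\|y_k\|\le r_k$ and $\|F(y_k)\|\le f(r_k)$. By (4) and (15), the map
$$s\mapsto\frac{s-F(y_k+s)}{1+\lambda_k}$$
is a contraction of $\bar U(0,D_k)$ into itself. Its fixed point gives $y_{k+1}$ with
$$\lambda_k(y_{k+1}-y_k)+F(y_{k+1})=0,\qquad\|y_{k+1}-y_k\|\le D_k. \tag{28}$$
In particular $\|y_{k+1}\|\le r_{k+1}$ and $\|F(y_{k+1})\|\le f(r_{k+1})$. Hence $y_k\to x^*$ and $\|y_k-x^*\|\le v_k$.

We now show by induction that
$$\|x_k-y_k\|\le D_k,\qquad\|F(x_k)\|\le4f(r_k). \tag{29}$$
This holds for $k=0$. If it holds for $k$, then $\|G_k(x_k)\|\le4(1+\epsilon)^2\lambda_kD_k\le5\lambda_kD_k$.

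On the unit ball $\|G_k'(z)^{-1}\|\le1/\lambda_k$. Thus a residual of norm at most $\alpha\lambda_kD_k$ produces a Newton step of length at most $\alpha D_k$. By (5), the next residual has norm at most
$$\tfrac12\kappa\alpha^2D_k^2=\frac{\alpha^2}{400}\lambda_kD_k.$$
After $j$ inner steps we may therefore take $\alpha_j=400\cdot80^{-2^j}$. Since $\sum_j\alpha_j<6$, all inner iterates have norm at most $r_k+7D_k\le1-0.7v_{k+1}$, which justifies these estimates. The choice of $m$ gives $\alpha_m\le\epsilon/3$.

Subtract the equation in (28) from $G_k(x_{k+1})$. Using (4) and $0.7v_{k+1}=1.4\epsilon\lambda_k$, we obtain
$$(1+1.4\epsilon)\lambda_k\|x_{k+1}-y_{k+1}\|\le(1+\epsilon/3)\lambda_kD_k.$$
Hence $\|x_{k+1}-y_{k+1}\|\le D_k/(1+\epsilon)=D_{k+1}$. It follows that $\|x_{k+1}-x_k\|\le3D_k$, and so
$$\|F(x_{k+1})\|\le(3+\alpha_m)\lambda_kD_k\le4f(r_{k+1}).$$
This proves (29). Finally $\|x_k-x^*\|\le D_k+v_k\le2v_k$, which is (27). □

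**Remark 5.** Let $b=0$, $2\ell_0\eta=1$ and $\kappa\ge100$. Consider the asymptotic number of evaluations needed to reduce the worst-case error by the factor $\mathrm e$. In $C(K)$ with $K$ infinite, it is exactly $1/\ln(1+\kappa^{-1/2})$. Over all Banach spaces, Theorems 4 and 5 place it between $\sqrt\kappa$ and $21m\sqrt\kappa$, where $m=O(\log\log\kappa)$.

We have not determined whether the factor $m$ is necessary. Nor have we found the exact minimax error in $C(K)$ for $\ell<100\ell_0$.
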